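\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm}
\usepackage{algpseudocode}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Obs}{\mathrm{Obs}}

\begin{document}
\title{Combinatorial Prophet Problems with One-Sided Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study the repeated prophet problem under an arbitrary downward-closed constraint. In each of $T$ rounds, $n$ requests with independent values from unknown distributions arrive in a fixed order. The learner accepts or rejects each request on arrival, and the accepted set must belong to a family $\cF$ of sets of size at most $k$. The round ends when nothing more can be accepted, and the remaining values are never seen. For $k\ge2$, the best known regret against the optimal online policy is $\tilde O(k\sqrt{nT})$. We give an elimination algorithm with regret $O(\sqrt{kT\log(|\cF|T)})$. This is $\tilde O(k\sqrt T)$, with only logarithmic dependence on $n$. We also prove a lower bound of $\Omega(k\sqrt{T\log(n/k)})$. The two bounds determine the worst-case regret up to a constant factor when $\log T=O(k\log(n/k))$, and up to a factor $O(\sqrt{\log T})$ for longer horizons. The upper bound extends to online matching and to combinatorial auctions with arbitrary valuations. For matroids, the dependence on $n$ stays logarithmic even if every request that cannot be accepted is hidden.
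\end{abstract}

\section{Introduction}

The prophet problem~\cite{KS77} is a basic model of online selection. Requests with independent random values arrive one at a time, and each must be accepted or rejected at once. In the classical version only one request can be accepted. In the combinatorial versions, the accepted requests must satisfy a constraint such as a capacity, a matroid~\cite{KW12}, or a general downward-closed family~\cite{Rub16}. If the distributions are known, the optimal online policy is given by backward induction.

In the \emph{repeated} problem, the distributions are unknown and must be learned over $T$ rounds. Consider a seller who offers the same stock every day. Once the stock is gone the shop closes, and the seller does not learn what later customers would have paid. Selling early can therefore hide the fact that waiting is better. This is called \emph{prefix feedback}, and it is the form that semi-bandit feedback takes in prophet problems (Section~\ref{sec-model}).

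The number $n$ of requests is often much larger than the number $k$ that can be accepted, so the main question is whether the regret must grow polynomially with $n$. For $k=1$, Liu et al.~\cite{LCW25} left a gap between $\tilde O(\sqrt{nT})$ and $\Omega(\sqrt T)$, and Wang~\cite{Wang26} recently closed it up to logarithmic factors. To our knowledge, the gap has remained open for every $k\ge2$, even for a simple capacity constraint. The best available bound is $\tilde O(k\sqrt{nT})$~\cite{HG26,ZN26}.

In this paper, we remove the polynomial dependence on $n$ for all downward-closed constraints $\cF$. Our algorithm has regret $O(\sqrt{kT\log(|\cF|T)})$, and a variant handles the case in which infeasible requests are hidden (Section~\ref{sec-alg}). We then prove a nearly matching lower bound (Section~\ref{sec-low}).

Our starting point is the algorithm of Zhao and Chen~\cite{ZC19} for the one-sided full-information bandit. Their idea is to eliminate arms and always play the extreme survivor. That arm is cheap because it survived, and it reveals all other survivors, so exploration is paid for once and not once per arm. Prefix feedback is also one-sided, since reaching a request reveals all earlier ones. Two obstacles arise. First, a policy reaches a request only with some probability. We therefore eliminate \emph{requests}, according to the regret it costs to see them once, and we do so at several prices simultaneously. Second, a policy can have exponentially many thresholds, so a union bound over policies is far too expensive. We show that a union bound over feasible sets is enough.

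Three short proofs are given in the supplementary material at the end.

\subsection{Related Work}

\textbf{Regret in prophet problems:}
Gatmiry et al.~\cite{GKSW24} study $k=1$ when only the collected reward is observed, and prove an $\Omega(\sqrt T)$ lower bound. Agarwal, Ghuge and Nagarajan~\cite{AGN24} give a semi-bandit algorithm for all monotone stochastic problems, whose regret in our setting is $\tilde O(kn\sqrt T)$. Hu and Ghuge~\cite{HG26} and Zhuo and Nagarajan~\cite{ZN26} improve this general result, and the former explicitly treat the $k$-choice prophet problem with prefix feedback. With rewards in $[0,k]$, the bound of~\cite{ZN26} is $O(k\sqrt{nT}\log^{3/2}T+kn\log T)$. These results cover problems, such as Pandora's box, that ours do not. Non-monotone problems are studied in~\cite{HKS26}.

The closest work is~\cite{Wang26}, which obtains $O(\sqrt T(1+\log(nT))^2)$ for $k=1$. It also exploits the nesting of prefixes, and it explores by empirical backward induction with a bonus for reaching a request. We use that device as well. Our contributions are the confidence bound for general constraints (Lemma~\ref{lem-conf}) and the rule that turns prices into sample sizes (Lemma~\ref{lem-inv}).

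\textbf{Sample complexity:}
The general bounds of Guo et al.~\cite{GHTZ21} for learning from uncensored samples of a product distribution grow linearly with $n$. For one item, Jin et al.~\cite{JKMS24} remove the dependence on $n$ for the welfare objective, using a martingale that runs backward through the dynamic program. Our martingales run in the same direction. As a by-product, we obtain a sample bound that is logarithmic in $n$ for every constraint (Corollary~\ref{cor-sample}).

\textbf{Elimination with side observations:}
Arm elimination goes back to~\cite{EMM06}. Playing the lowest plausible reserve price appears in~\cite{CGM15}, and~\cite{ZC19} proves regret $O(\sqrt{T\log(KT)})$ for $K$ arms with one-sided feedback. Theorem~\ref{thm-prefix} has the same form, with feasible sets in place of arms. We borrow two further tools. One is to let the confidence radius of a policy grow with its gap, as in~\cite{AHK14}. The other is the random sweep of Cohen, Hazan and Koren~\cite{CHK16}, which we use only in Theorem~\ref{thm-restricted}.

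\section{Model}\label{sec-model}

There are $n$ requests, and request $i$ has a finite nonempty set $A_i$ of \emph{options}. In the usual prophet problem $|A_i|=1$. In a combinatorial auction, the options are the bundles that buyer $i$ could receive. A \emph{constraint} is a known downward-closed family $\cF$ of sets of pairs $(i,a)$ with $a\in A_i$, where each set has at most one pair per request. We assume without loss of generality that all singletons are feasible. The \emph{rank} is $k=\max_{S\in\cF}|S|$. Note that $|\cF|\ge\max\{n+1,2^k\}$. We write $S_{<i}$ for the part of $S$ that concerns requests before $i$, and $S+(i,a)$ for $S\cup\{(i,a)\}$.

\begin{definition}[Repeated Prophet Problem]
In each round, request $i$ has a value vector $X_i\in[0,1]^{A_i}$ drawn from an unknown distribution $\nu_i$. The vectors are independent across requests and rounds. Starting from $S=\emptyset$, the learner handles $i=1,\dots,n$ in order. It either rejects request $i$, or picks an option $a$ with $S+(i,a)\in\cF$, adds $(i,a)$ to $S$, and gains $X_i(a)$.
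\end{definition}

The coordinates of one vector $X_i$ may be arbitrarily correlated.

\begin{definition}[Feedback]
Let $S$ be the set accepted before request $i$. Under \emph{prefix feedback}, $X_i$ is shown before the decision if and only if $S+(j,a)\in\cF$ for some $j\ge i$ and $a\in A_j$. Under \emph{restricted feedback}, it is shown if and only if $S+(i,a)\in\cF$ for some $a\in A_i$.
\end{definition}

Let $\Obs(S)$ be the set of requests shown in a round whose final accepted set is $S$. In both models, $\Obs(\emptyset)=[n]$, the event $i\in\Obs(S)$ depends only on $S_{<i}$, and a request that is not shown has no feasible option. Under prefix feedback, $\Obs(S)$ is a prefix of $[n]$, because $\cF$ is downward closed.

A \emph{policy} $\pi$ is a rule for one round that makes decision $i$ from $i$, the current set, and $X_i$. By independence, using more of the history does not increase the optimal value. We write $\E^\pi$ and $\Pr^\pi$ for a round played by $\pi$ on fresh values, and $S$ for its final set. Let $V(\pi)$ be the expected reward, and define
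\[
V^*=\max_\pi V(\pi),\qquad \Delta(\pi)=V^*-V(\pi),\qquad q_i(\pi)={\Pr}^\pi\{i\in\Obs(S)\}.
\]

\begin{definition}[Regret]
The regret is $TV^*$ minus the expected total reward in $T$ rounds. If the learner uses policy $\pi_t$ in round $t$, it equals $\E[\sum_{t=1}^T\Delta(\pi_t)]$.
\end{definition}

\begin{remark}\label{rem-gadget}
Consider $K$ \emph{tickets} of value $1$ followed by $K$ \emph{lotteries}, where the maximal feasible sets are $\{\text{ticket }u,\text{ lottery }u\}$. Under prefix feedback, taking ticket $u$ gives access to lottery $u$ and reveals lotteries $1,\dots,u$. Thus the one-sided bandit of~\cite{ZC19}, with independent arms, already appears at $k=2$.
\end{remark}

\section{Algorithm and Regret Analysis}\label{sec-alg}

\subsection{Elimination at Several Prices}

A \emph{data set} $\cD$ contains $N_i\ge1$ samples of $X_i$ for each $i$. Let $\hat\E_i$ denote the average over these samples, and let $\E_i$ denote expectation under $\nu_i$. Given a terminal bonus $f:\cF\to\mathbb R$, empirical backward induction starts from $\hat W_{n+1}=f$. For $i=n,\dots,1$ and $S\in\cF$ with $S=S_{<i}$, it computes
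\begin{align}
g_{i,S}(x)&=\max\Big\{0,\max_{a:\,S+(i,a)\in\cF}\big[x(a)+\hat W_{i+1}(S+(i,a))-\hat W_{i+1}(S)\big]\Big\},\label{eq-g}\\
\hat W_i(S)&=\hat W_{i+1}(S)+\hat\E_i\,g_{i,S}.\label{eq-W}
\end{align}
Here $g_{i,S}\equiv0$ if no option is feasible. We write $\hat W[f]=\hat W_1(\emptyset)$. The \emph{greedy policy} $\hat\pi[f]$ accepts a maximizing option if $g_{i,S}(X_i)>0$ and rejects otherwise. We use the zero bonus and the bonuses
\[
f_{i,\rho}(S)=\rho\cdot\I\{i\in\Obs(S)\}.
\]

The algorithm runs in phases. We say that request $i$ \emph{survives at price $\rho$} if paying $\rho$ for seeing it raises the empirical optimum by a clear margin. This certifies that it can be seen at a regret of $O(\rho)$ per observation. At each price we pursue only the last survivor, which reveals all the others. When the price grows by a factor $4$, we buy $8$ times fewer samples. The details are in Algorithm~\ref{alg}.

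\begin{algorithm}[t]
\caption{Elimination at several prices (stopped after $T$ rounds)}\label{alg}
\begin{algorithmic}[1]
\Require Constraint $\cF$ of rank $k$, horizon $T$.
\State $\ell\gets\lceil 3\ln(2|\cF|T)/k\rceil$, and $\varepsilon_r\gets12k\cdot8^{-r/2}$ for all $r\ge0$.
\State Phase $0$: reject everything for $\ell$ rounds, and let $\cD_0$ be the values seen.
\For{phase $r=1,2,\dots$}
\State Compute all $\hat W[\cdot]$ and $\hat\pi[\cdot]$ below from $\cD_{r-1}$.
\For{$j=0,\dots,r-1$}
\State $\rho_j\gets20\cdot4^j\varepsilon_{r-1}$.
\State $I_j\gets\{i\in[n]\mid\hat W[f_{i,\rho_j}]\ge\hat W[0]+3\varepsilon_{r-1}\}$.
\EndFor
\State $I_r\gets[n]$. For all $i$, set $j(i)\gets\min\{j\mid i\in I_j\}$ and $N_i\gets\ell\,8^{r-j(i)}$.
\State Play $\hat\pi[0]$ for $\ell\,8^r$ rounds.\label{line-exploit}
\For{each $j<r$ with $I_j\ne\emptyset$}
\State With $i=\max I_j$, play $\hat\pi[f_{i,\rho_j}]$ until it has shown $X_i$ in $\ell\,8^{r-j}$ rounds.\label{line-explore}
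\EndFor
\State Reject everything for $\ell$ rounds.\label{line-reject}
\State $\cD_r\gets$ for each $i$, the first $N_i$ values of $X_i$ shown in this phase.\label{line-data}
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Regret bound for prefix feedback]\label{thm-prefix}
For every constraint $\cF$ of rank $k$ and all distributions $\nu_1,\dots,\nu_n$, the regret of Algorithm~\ref{alg} under prefix feedback is $O\big(\sqrt{kT\ln(|\cF|T)}\big)$, with an absolute constant.
\end{theorem}

With one option per request we have $|\cF|\le(en/k)^k$, so the regret is
\[
O\Big(k\sqrt{T\ln(en/k)}+\sqrt{kT\ln T}\Big).
\]
The earlier bounds improve on the trivial bound $kT$ only after more than $n$ rounds, whereas this one does so after $O(\log n)$ rounds. As a second example, suppose that $m$ items are allocated to $n$ buyers with arbitrary $[0,1]$-valued valuations over bundles. Then $k\le m$ and $|\cF|\le(n+1)^m$. The regret is $O(m\sqrt{T\ln(2nT)})$, although each valuation has $2^m-1$ coordinates.

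Under restricted feedback the observed sets need not be nested. We measure this by the \emph{width} $\alpha$. It is the largest number of pairs $(i_1,S^1),\dots,(i_\alpha,S^\alpha)$ with $S^v\in\cF$ such that $i_u\in\Obs(S^v)$ if and only if $u=v$. It plays the role of the independence number of a feedback graph.

\begin{theorem}[Regret bound for restricted feedback]\label{thm-restricted}
Under restricted feedback with width at most $\alpha$, a variant of Algorithm~\ref{alg} has regret
\[
O\Big(\alpha\sqrt{kT\ln(en)\ln(|\cF|T)}\Big).
\]
A matroid of rank $k$ has width at most $k$, so its regret is $\tilde O(k^2\sqrt T)$.
\end{theorem}

\begin{remark}
The algorithm runs backward induction $O(n\log^2T)$ times in total. The bonus $f_{i,\rho}$ can be paid at step $i$, so sets with the same feasible continuations can be merged into one state. The running time is thus polynomial for $k$ identical units, and for a fixed number of resources with polynomially bounded integer capacities. For general $\cF$ our result is statistical, since the optimal online policy is PSPACE-hard to approximate even for matching with known distributions~\cite{PPSW21}.
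\end{remark}

\subsection{Proof of Theorem~\ref{thm-prefix}}

The proof has three steps. Lemma~\ref{lem-conf} gives every policy a confidence radius that depends only on the least sampled request that it sees. Lemma~\ref{lem-price} shows that survivors are cheap to observe, and that good policies rarely see eliminated requests. Lemma~\ref{lem-inv} concludes that the radii shrink from one phase to the next.

We start with a one-step inequality, proved in Appendix~\ref{app-mgf}. The subtracted term $\E\min\{g,b\}$ will later be charged to the at most $k$ acceptances, and not to the $n$ requests.

\begin{lemma}\label{lem-mgf}
Let $g$ be a random variable with values in $[c,c+1]$ for some $c\ge0$, and let $\bar g$ be the mean of $N$ independent copies. For $b\in(0,1]$ and either sign,
\[
\E\exp\Big(bN\big[\pm(\bar g-\E g)-\E\min\{g,b\}\big]\Big)\le1.
\]
\end{lemma}

Given $\ell>0$ and sample sizes $N_i\ge\ell$, define
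\[
b_i=\sqrt{\ell/N_i},\qquad b(S)=\max_{i\in\Obs(S)}b_i,\qquad U(\pi)=3k\,\E^\pi[b(S)].
\]
We call $U(\pi)$ the \emph{confidence radius} of $\pi$. Let $J_f(\pi)=V(\pi)+\E^\pi[f(S)]$.

\begin{lemma}\label{lem-conf}
Fix a bonus $f$ and sample sizes $N_i\ge\ell$. Suppose that the sizes take $h$ distinct values, any two of which differ by a factor of at least $8$, and that all samples are independent. With probability at least $1-2h|\cF|e^{-k\ell}$,
\begin{align}
\hat W[f]&\ge J_f(\pi)-U(\pi)\quad\text{for all policies }\pi,\label{eq-lower}\\
\hat W[f]&\le J_f(\hat\pi[f])+U(\hat\pi[f]).\label{eq-upper}
\end{align}
\end{lemma}

\begin{proof}
Define
\[
\zeta_i^\pm(S)=\pm(\hat\E_i-\E_i)g_{i,S}-\E_i\min\{g_{i,S},b_i\}.
\]
We first bound the sum of these terms along every feasible set. The function $g_{i,S}$ is determined by the samples of the requests after $i$. By~\eqref{eq-g}, its values lie in $[g_{i,S}(0),g_{i,S}(0)+1]$ and $g_{i,S}(0)\ge0$, however large $f$ is. Hence Lemma~\ref{lem-mgf} gives
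\[
\E\big[\exp(b_iN_i\zeta_i^\pm(S))\mid\text{samples of requests }i+1,\dots,n\big]\le1.
\]
Call the requests with a common sample size a \emph{block}. Fix a sign, a set $S\in\cF$, and a block $B$ with sample size $N$, and let $b=\sqrt{\ell/N}$. Integrating out the requests in increasing order gives
\[
\E\exp\Big(bN\sum_{i\in B}\zeta_i^\pm(S_{<i})\Big)\le1.
\]
Since $bN\cdot kb=k\ell$, Markov's inequality shows that $\sum_{i\in B}\zeta_i^\pm(S_{<i})\le kb$, except with probability $e^{-k\ell}$. Assume from now on that all $2h|\cF|$ of these inequalities hold.

If $i\notin\Obs(S)$, then $g_{i,S_{<i}}\equiv0$ and $\zeta^\pm_i(S_{<i})=0$. So only blocks that meet $\Obs(S)$ contribute, and their values of $b$ sum to at most $b(S)/(1-8^{-1/2})\le2b(S)$. Also, $S$ has at most $k$ elements, and their requests lie in $\Obs(S)$. Therefore
\begin{equation}\label{eq-path}
\sum_{i=1}^n\zeta_i^\pm(S_{<i})+\sum_{(i,a)\in S}b_i\le3k\,b(S)\qquad\text{for every }S\in\cF.
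\end{equation}

Now fix the data and run any policy $\pi$ on fresh values. Let $Y_i$ be its reward at step $i$, and let $\chi_i$ indicate that it accepts. Write $g_i=g_{i,S_{<i}}$ and
\[
G_i=Y_i+\hat W_{i+1}(S_{<i+1})-\hat W_{i+1}(S_{<i}).
\]
By~\eqref{eq-W} and telescoping,
\begin{equation}\label{eq-tel}
J_f(\pi)-\hat W[f]=\E^\pi\sum_{i=1}^n\big(G_i-\hat\E_ig_i\big).
\end{equation}
We have $G_i=0$ after a rejection and $G_i\le g_i(X_i)$ after an acceptance. In both cases,
\[
G_i\le g_i(X_i)-\min\{g_i(X_i),b_i\}+b_i\chi_i.
\]
As $X_i$ is independent of $S_{<i}$, the right side of~\eqref{eq-tel} is at most $\E^\pi\sum_i(\zeta_i^-(S_{<i})+b_i\chi_i)$. By~\eqref{eq-path} this is at most $U(\pi)$, which proves~\eqref{eq-lower}.

For $\pi=\hat\pi[f]$, we have $G_i=g_i(X_i)$ and $\chi_i=\I\{g_i(X_i)>0\}$. Thus
\[
G_i\ge g_i(X_i)+\min\{g_i(X_i),b_i\}-b_i\chi_i.
\]
The right side of~\eqref{eq-tel} is then at least $-\E^\pi\sum_i(\zeta_i^+(S_{<i})+b_i\chi_i)\ge-U(\pi)$, which proves~\eqref{eq-upper}.\qed
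\end{proof}

This already gives a bound for uncensored data.

\begin{corollary}\label{cor-sample}
Given $N$ independent samples of every $X_i$ and $\delta\in(0,1)$, with probability at least $1-\delta$ we have $\Delta(\hat\pi[0])\le6\sqrt{k\ln(2|\cF|/\delta)/N}$.
\end{corollary}

\begin{proof}
Take $\ell=\ln(2|\cF|/\delta)/k$. If $\ell>N$, the bound exceeds $k$. Otherwise, apply Lemma~\ref{lem-conf} with $h=1$, and combine~\eqref{eq-upper} with~\eqref{eq-lower} for an optimal policy.\qed
\end{proof}

To apply Lemma~\ref{lem-conf} to the algorithm, we must check that censoring does not bias the data. For each phase $r$ and request $i$, draw in advance an infinite list of independent samples from $\nu_i$. Whenever $X_i$ is shown in phase $r$, use the next unread entry of this list. Whether $X_i$ is shown is decided before its value is read, so this does not change the law of the process. The sizes $N_i$ of phase $r$ are determined by the lists of earlier phases, and $\cD_r$ consists of the first $N_i$ entries of each list of phase $r$. Conditionally on the earlier lists, $\cD_r$ therefore satisfies the assumptions of Lemma~\ref{lem-conf}. This description also defines $\cD_r$ when phase $r$ is never completed.

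A completed phase does read the entries needed in line~\ref{line-data}. If $j(i)<r$, then $i\le\max I_{j(i)}$, so by prefix feedback line~\ref{line-explore} shows $X_i$ at least $N_i$ times. If $j(i)=r$, line~\ref{line-reject} does so.

\begin{definition}\label{def-nice}
Let $U_r$ be the confidence radius for the sample sizes of $\cD_r$. The data set $\cD_r$ is \emph{accurate} if~\eqref{eq-lower} and~\eqref{eq-upper} hold for all bonuses used in phase $r+1$. It is \emph{sufficient} if
\[
U_r(\pi)\le\varepsilon_r+\tfrac12\Delta(\pi)\quad\text{for all policies }\pi.
\]
\end{definition}

\begin{lemma}\label{lem-price}
Suppose that $\cD_{r-1}$ is accurate and sufficient, and let $\varepsilon=\varepsilon_{r-1}$. Then the following hold in phase $r$, for every $j<r$.
\begin{enumerate}
\item $\Delta(\hat\pi[0])\le4\varepsilon$.
\item If $i\in I_j$, then $\pi=\hat\pi[f_{i,\rho_j}]$ satisfies $q_i(\pi)>0$ and $\Delta(\pi)/q_i(\pi)\le2\rho_j$.
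\item If $i\notin I_j$, then every policy $\pi$ satisfies $\rho_jq_i(\pi)\le5\varepsilon+\frac32\Delta(\pi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Using~\eqref{eq-lower} for an optimal policy, and~\eqref{eq-upper}, we get
\[
V^*-\varepsilon\le\hat W[0]\le V^*+\varepsilon-\tfrac12\Delta(\hat\pi[0]).
\]
This gives the first claim and $|\hat W[0]-V^*|\le\varepsilon$. If $i\in I_j$ and $\pi=\hat\pi[f_{i,\rho_j}]$, then by~\eqref{eq-upper},
\[
V^*+2\varepsilon\le\hat W[f_{i,\rho_j}]\le V^*+\rho_jq_i(\pi)+\varepsilon-\tfrac12\Delta(\pi).
\]
So $\rho_jq_i(\pi)\ge\varepsilon+\frac12\Delta(\pi)$, which gives the second claim. If $i\notin I_j$, then by~\eqref{eq-lower} every $\pi$ satisfies
\[
V^*+4\varepsilon\ge\hat W[f_{i,\rho_j}]\ge V^*+\rho_jq_i(\pi)-\varepsilon-\tfrac32\Delta(\pi),
\]
which is the third claim.\qed
\end{proof}

The next lemma uses one-sidedness a second time. A prefix meets a nonempty set $D$ exactly when it contains $\min D$. Hence
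\begin{equation}\label{eq-meet}
{\Pr}^\pi\{\Obs(S)\cap D\ne\emptyset\}\le\max_{i\in D}q_i(\pi),
\end{equation}
with no union bound over $D$.

\begin{lemma}\label{lem-inv}
The data set $\cD_0$ is sufficient. If $\cD_{r-1}$ is accurate and sufficient, then $\cD_r$ is sufficient.
\end{lemma}

\begin{proof}
First, $U_0(\pi)=3k\le\varepsilon_0$. For $r\ge1$, fix a policy $\pi$ and put
\[
Z=\max_{i\in\Obs(S)}4^{j(i)},\qquad x=1+\frac{3\Delta(\pi)}{10\varepsilon_{r-1}}.
\]
If $Z\ge4^j$ with $1\le j\le r$, then $\Obs(S)$ meets $[n]\setminus I_{j-1}$. By~\eqref{eq-meet} and the third claim of Lemma~\ref{lem-price},
\[
{\Pr}^\pi\{Z\ge4^j\}\le\frac{5\varepsilon_{r-1}+\frac32\Delta(\pi)}{20\cdot4^{j-1}\varepsilon_{r-1}}=\frac{x}{4^j}.
\]
Since $Z\in\{1,4,\dots,4^r\}$ and $x\ge1$, it follows that $\Pr^\pi\{Z\ge z\}\le x/z$ for all $z>0$. Therefore
\[
\E^\pi[Z^{3/4}]\le\int_0^\infty\min\{1,xu^{-4/3}\}\,du=4x^{3/4}\le4x.
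\]
Finally, $b(S)=8^{-r/2}Z^{3/4}$, so
\[
U_r(\pi)\le12k\,8^{-r/2}x=\varepsilon_rx\le\varepsilon_r+\tfrac12\Delta(\pi).
\]\qed
\end{proof}

It remains to add up the costs of the phases.

\begin{proof}[of Theorem~\ref{thm-prefix}]
We show that the regret is $O(k\sqrt{\ell T})$. This suffices, because $k\le\log_2|\cF|$ implies $k\ell=O(\ln(|\cF|T))$. If $T\le\ell$, the trivial bound $kT$ is enough, so assume that $T>\ell$.

Phase $r$ lasts at least $\ell8^r$ rounds. Let $R$ be the largest integer with $\ell8^{R-1}<T$. Then no phase after $R$ starts within the horizon, and $R\le T$. Let $\cM_r$ be the event that $\cD_0,\dots,\cD_{r-1}$ are all accurate. It depends only on the lists of phases before $r$. On this event the same data sets are sufficient, by Lemma~\ref{lem-inv}. Each phase up to $R$ uses at most $1+nR\le|\cF|T$ bonuses, and these are deterministic. By Lemma~\ref{lem-conf},
\[
\Pr\{\lnot\cM_R\}\le T\cdot|\cF|T\cdot2n|\cF|e^{-k\ell}\le1/T.
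\]

Let $C_r$ be the sum of $\Delta(\pi_t)$ over phase $r$, when the phase is run to completion. Clearly $C_0\le k\ell$. For $r\ge1$, condition on earlier lists for which $\cM_r$ holds. A policy $\pi$ needs $1/q_i(\pi)$ rounds in expectation to show $X_i$ once. By Lemma~\ref{lem-price}, each observation bought in line~\ref{line-explore} therefore costs at most $2\rho_j$ in expectation. Adding the costs of lines~\ref{line-exploit}, \ref{line-explore} and~\ref{line-reject}, the conditional expectation of $C_r$ is at most
\[
4\varepsilon_{r-1}\ell8^r+\sum_{j=0}^{r-1}2\rho_j\,\ell8^{r-j}+k\ell
\le84\,\varepsilon_{r-1}\ell8^r+k\ell=O(k\ell\,8^{r/2}).
\]
Since $8^R<8T/\ell$, the regret is at most
\[
\sum_{r=0}^R\E[C_r\I\{\cM_r\}]+kT\Pr\{\lnot\cM_R\}=O(k\ell\,8^{R/2})+k=O(k\sqrt{\ell T}).
\]\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm-restricted}}

The previous proof used prefix feedback in only two places: the last survivor reveals the other survivors, and inequality~\eqref{eq-meet} holds. The next lemma replaces both facts at a cost that depends on the width.

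We need the following procedure, adapted from~\cite{CHK16}. A \emph{sweep} of $I_j$ starts with all requests of $I_j$ unmarked. In each \emph{step}, it picks an unmarked $i$ uniformly at random and plays $\hat\pi[f_{i,\rho_j}]$ until $X_i$ is shown. It then marks all requests shown in that last round. The sweep ends when all of $I_j$ is marked.

\begin{lemma}\label{lem-width}
Suppose that the width is at most $\alpha$.
\begin{enumerate}
\item Inequality~\eqref{eq-meet} holds with its right side multiplied by $2\alpha$.
\item If $q_i(\hat\pi[f_{i,\rho_j}])>0$ for all $i\in I_j$, then a sweep of $I_j$ takes at most $3\alpha\ln(en)$ steps in expectation.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the Motzkin--Straus theorem~\cite{MS65} in the following form. In a finite graph with independence number at most $\alpha$, two vertices drawn independently from the same distribution are equal or adjacent with probability at least $1/\alpha$.

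Consider the graph on pairs $(i,S)$ with $i\in\Obs(S)$, where distinct pairs $(i,S)$ and $(i',S')$ are adjacent if $i'\in\Obs(S)$ or $i\in\Obs(S')$. Its independence number is the width. By symmetry, any two independent and identically distributed vertices satisfy
\begin{equation}\label{eq-ms}
\Pr\{i'\in\Obs(S)\}\ge\frac1{2\alpha}.
\end{equation}

For the first claim, let $p>0$ be the probability that $\Obs(S)$ meets $D$. Draw $S$ conditionally on this event, and let $i=\min(\Obs(S)\cap D)$. For this distribution, the left side of~\eqref{eq-ms} is at most $\max_{i\in D}q_i(\pi)/p$. The claim follows.

For the second claim, condition on the history before a step. Let $i$ be the request picked, and let $S$ be the set accepted in the last round of the step. In an independent copy, $i'$ is uniform over the unmarked requests. So~\eqref{eq-ms} says that the step marks at least a $1/(2\alpha)$ fraction of them in expectation. After $t$ steps, the expected number of unmarked requests is at most $ne^{-t/(2\alpha)}$. The expected number of steps is thus at most
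\[
\sum_{t\ge0}\min\{1,ne^{-t/(2\alpha)}\}\le1+2\alpha\ln(en)\le3\alpha\ln(en).
\]\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm-restricted}]
Let $H=\lceil6\alpha^2\ln(en)\rceil$. We make three changes to Algorithm~\ref{alg}.
\begin{enumerate}
\item All prices $\rho_j$ are multiplied by $2\alpha$.
\item Line~\ref{line-explore} is replaced by $\ell8^{r-j}$ sweeps of $I_j$.
\item Phase $0$ and line~\ref{line-exploit} last $H$ times longer. The sample sizes of all data sets are unchanged.
\end{enumerate}
Every sweep shows every request of $I_j$, so line~\ref{line-data} has enough samples. Lemmas~\ref{lem-conf} and~\ref{lem-price} hold as before. In Lemma~\ref{lem-inv}, the factor $2\alpha$ lost in~\eqref{eq-meet} cancels against the larger prices.

On $\cM_r$, each step of a sweep costs at most $2\rho_j$ in expectation, conditionally on the history before it. By Lemma~\ref{lem-width}, the bound on the cost of a phase grows by a factor of at most $H$, and becomes $O(kH\ell\,8^{r/2})$. Phase $r$ now lasts at least $H\ell8^r$ rounds. The summation in the proof of Theorem~\ref{thm-prefix}, with $H\ell$ in place of $\ell$, gives regret $O(k\sqrt{H\ell T})$, as claimed. The width of a matroid is bounded in Appendix~\ref{app-matroid}.\qed
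\end{proof}

\section{Lower Bound}\label{sec-low}

We now show that the dependence on $k$, $n$ and $T$ in Theorem~\ref{thm-prefix} is necessary, apart from the $\ln T$ term. The construction places copies of the instance in Remark~\ref{rem-gadget} side by side. As in the lower bound of~\cite{ZC19}, each copy reduces to the task of predicting the best of $K$ Bernoulli arms. We bound the success probability of that task by a standard second-moment calculation.

\begin{lemma}\label{lem-predict}
Let $K\ge2$, $T\ge\ln K$, and $\varepsilon=\sqrt{\ln K/(8T)}$. Let $\theta$ be uniform on $[K]$. Consider $K$ independent Bernoulli variables, where variable $\theta$ has mean $\frac12+\varepsilon$ and the others have mean $\frac12$. Any predictor that uses at most $T$ samples of each variable equals $\theta$ with probability at most $K^{-1/4}$.
\end{lemma}

\begin{proof}
We may assume that there are exactly $T$ samples. Let $\E_0$ be the expectation when all means are $\frac12$, and let $\Lambda_u$ be the likelihood ratio of the case $\theta=u$ with respect to this law. Then $\E_0\Lambda_u^2=(1+4\varepsilon^2)^T\le\sqrt K$. The success probability is at most
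\[
\frac1K\,\E_0\max_u\Lambda_u\le\frac1K\Big(\sum_u\E_0\Lambda_u^2\Big)^{1/2}\le K^{-1/4}.
\]\qed
\end{proof}

\begin{theorem}[Regret lower bound]\label{thm-low}
The following hold with one option per request, even if all $n$ values are revealed after every round.
\begin{enumerate}
\item Let $k\ge2$, $n\ge2k$ and $T\ge\ln n$. There is a constraint of rank at most $k$ on which every algorithm has regret at least $\frac1{100}k\sqrt{T\ln(n/k)}$ for some distributions.
\item For all $k,T\ge1$, there is a partition matroid of rank $k$ on $2k$ requests on which every algorithm has regret at least $\frac1{24}k\sqrt T$ for some distributions.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $d=\lfloor k/2\rfloor$ and $K=\lfloor n/(2d)\rfloor\ge2$. Take $d$ consecutive copies of the instance in Remark~\ref{rem-gadget}, and call a set feasible if it is feasible in each copy. Any leftover requests come last, have value $0$, and are feasible only alone. In each copy, draw an independent $\theta$ and give the lotteries the distributions of Lemma~\ref{lem-predict}.

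Taking ticket $\theta$ and lottery $\theta$ in every copy shows that $V^*\ge d(\frac32+\varepsilon)$. Now fix a round and a copy. The learner must choose its ticket before seeing the current lotteries of this copy. Its expected reward from the copy is at most $\frac32+\varepsilon$ if it takes ticket $\theta$, at most $\frac32$ if it takes another ticket, and at most $1$ if it takes none. The other copies are independent of this one, so by Lemma~\ref{lem-predict} it takes ticket $\theta$ with probability at most $2^{-1/4}$. The regret, averaged over the choices of $\theta$, is therefore at least
\[
(1-2^{-1/4})\,dT\varepsilon\ge0.159\cdot\frac k3\sqrt{\frac{T\ln(n/k)}{16}}\ge\frac k{100}\sqrt{T\ln(n/k)}.
\]
Here we used $d\ge k/3$ and $K\ge\lfloor n/k\rfloor\ge\sqrt{n/k}$. This proves the first part. The second part is proved in Appendix~\ref{app-low}.\qed
\end{proof}

The same calculation for a single round shows that any policy learned from $N\ge\ln n$ complete samples has expected gap $\Omega(k\sqrt{\ln(n/k)/N})$ on some instance. So the rate in Corollary~\ref{cor-sample} is also optimal in the worst case.

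\section{Conclusion and Further Work}

We have shown that under prefix feedback, the regret of the repeated prophet problem depends only logarithmically on the number of requests, for every downward-closed constraint. With one option per request, $k\ge2$ and $n\ge2k$, the worst-case regret over constraints of rank at most $k$ is $\Theta(k\sqrt{T\log(n/k)})$ for $\ln n\le T\le(n/k)^{O(k)}$. In this range, censoring costs only a constant factor in the worst case. We did not optimize this constant, which is large, and we have not tested the algorithm empirically.

Three questions remain. For longer horizons, we do not know whether the term $\sqrt{kT\log T}$ can be removed. The linear dependence on $k$ is necessary for partition matroids, but our lower bounds do not apply to $k$ identical units, where a smaller dependence may be possible. Finally, for matroids under restricted feedback, the worst-case regret lies between $\Omega(k\sqrt T)$ and $\tilde O(k^2\sqrt T)$.

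\begin{thebibliography}{99}
\bibitem{AGN24} Agarwal, A., Ghuge, R., Nagarajan, V.: Semi-bandit learning for monotone stochastic optimization. In: FOCS (2024)
\bibitem{AHK14} Agarwal, A., Hsu, D., Kale, S., Langford, J., Li, L., Schapire, R.: Taming the monster: A fast and simple algorithm for contextual bandits. In: ICML (2014)
\bibitem{CGM15} Cesa-Bianchi, N., Gentile, C., Mansour, Y.: Regret minimization for reserve prices in second-price auctions. IEEE Trans. Inf. Theory 61(1) (2015)
\bibitem{CHK16} Cohen, A., Hazan, T., Koren, T.: Online learning with feedback graphs without the graphs. In: ICML (2016)
\bibitem{EMM06} Even-Dar, E., Mannor, S., Mansour, Y.: Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. JMLR 7 (2006)
\bibitem{GKSW24} Gatmiry, K., Kesselheim, T., Singla, S., Wang, Y.: Bandit algorithms for prophet inequality and Pandora's box. In: SODA (2024)
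\bibitem{GHTZ21} Guo, C., Huang, Z., Tang, Z.G., Zhang, X.: Generalizing complex hypotheses on product distributions: Auctions, prophet inequalities, and Pandora's problem. In: COLT (2021)
\bibitem{HKS26} Harada, T., Kawase, Y., Sumita, H.: Beyond monotonicity: Stochastic online optimization under semi-bandit feedback. arXiv:2611.02739 (2026)
\bibitem{HG26} Hu, T., Ghuge, R.: Near-optimal regret bounds for monotone stochastic optimization under semi-bandit feedback. arXiv:2610.17320 (2026)
\bibitem{JKMS24} Jin, B., Kesselheim, T., Ma, W., Singla, S.: Sample complexity of posted pricing for a single item. In: NeurIPS (2024)
\bibitem{KW12} Kleinberg, R., Weinberg, S.M.: Matroid prophet inequalities. In: STOC (2012)
\bibitem{KS77} Krengel, U., Sucheston, L.: Semiamarts and finite values. Bull. Amer. Math. Soc. 83 (1977)
\bibitem{LCW25} Liu, J., Chen, Z., Wang, K., Luo, H., Ratliff, L.J.: Improved regret and contextual linear extension for Pandora's box and prophet inequality. In: NeurIPS (2025), arXiv:2505.18828
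\bibitem{MS65} Motzkin, T.S., Straus, E.G.: Maxima for graphs and a new proof of a theorem of Tur\'an. Canad. J. Math. 17 (1965)
\bibitem{PPSW21} Papadimitriou, C., Pollner, T., Saberi, A., Wajc, D.: Online stochastic max-weight bipartite matching: Beyond prophet inequalities. In: EC (2021)
\bibitem{Rub16} Rubinstein, A.: Beyond matroids: Secretary problem and prophet inequality with general constraints. In: STOC (2016)
\bibitem{Wang26} Wang, K.: Optimal no-regret learning for repeated prophet inequality. arXiv:2609.23265 (2026)
\bibitem{ZC19} Zhao, H., Chen, W.: Stochastic one-sided full-information bandit. In: ECML PKDD (2019), arXiv:1906.08656
\bibitem{ZN26} Zhuo, Z., Nagarajan, V.: Near-optimal regret for semi-bandit learning of monotone stochastic problems. arXiv:2610.24446 (2026)
\end{thebibliography}

\appendix
\section*{Supplementary Material}

\section{Deferred Proofs from Section~\ref{sec-alg}}

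\subsection{Proof of Lemma~\ref{lem-mgf}}\label{app-mgf}

\begin{proof}
Let $Y=g-c$, so that $0\le Y\le1$ and $Y\le g$. Then $bY^2\le bY\le\min\{g,b\}$, which gives $b\operatorname{Var}(g)\le\E\min\{g,b\}$. Since $e^z\le1+z+z^2$ for $|z|\le1$,
\[
\E e^{\pm b(g-\E g)}\le1+b^2\operatorname{Var}(g)\le\exp\big(b\,\E\min\{g,b\}\big).
\]
Multiplying over the $N$ independent copies proves the lemma.\qed
\end{proof}

\subsection{The Width of a Matroid}\label{app-matroid}

\begin{proof}
In a matroid with restricted feedback, $i\in\Obs(S)$ if and only if $i\notin\operatorname{span}(S_{<i})$. Take pairs $(i_u,S^u)$ as in the definition of width. The requests $i_u$ are distinct, so we may order them as $i_1<i_2<\cdots$. For $u<v$, we have
\[
i_u\in\operatorname{span}(S^v_{<i_u})\subseteq\operatorname{span}(S^v_{<i_v}),
\]
while $i_v\notin\operatorname{span}(S^v_{<i_v})$. Hence $i_v\notin\operatorname{span}\{i_1,\dots,i_{v-1}\}$ for every $v$. The requests $i_u$ thus form an independent set of the matroid, and there are at most $k$ of them.\qed
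\end{proof}

\section{Proof of the Second Part of Theorem~\ref{thm-low}}\label{app-low}

\begin{proof}
Take $k$ pairs of requests, with at most one acceptance per pair, and let $\varepsilon=1/(8\sqrt T)$. In each pair, the first value is $\frac12$. The second is Bernoulli with mean $\frac12\pm\varepsilon$, where the signs are independent and uniform. The optimal policy rejects the first request exactly when the sign is positive, and a wrong decision loses at least $\varepsilon$ in expectation.

The Kullback--Leibler divergence between the two laws of $T$ samples is
\[
2T\varepsilon\ln\frac{1+2\varepsilon}{1-2\varepsilon}\le\frac{8T\varepsilon^2}{1-2\varepsilon}\le\frac16.
\]
By Pinsker's inequality, their total variation distance is less than $\frac13$. So in every round and every pair, the decision is wrong with probability at least $\frac13$. The average regret is at least $kT\varepsilon/3=k\sqrt T/24$.\qed
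\end{proof}

\end{document}
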